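# Total completion time under matroid constraints via the weight–processing time flip

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shortest Processing Time rule minimizes total completion time on identical parallel machines when all jobs are available at time 0. We show that this problem remains solvable in polynomial time, with or without preemption, when the jobs running at any moment must form an independent set of an arbitrary matroid. This settles the complexity of parallel machine scheduling with a single resource per job. The proof rests on a symmetry. For preemptive scheduling with rates in a down-closed polytope, exchanging weights and processing times preserves the optimal weighted completion time on all inputs if and only if the polytope is a polymatroid. We also give a $(4/3+\varepsilon)$-approximation algorithm for general weights under a matroid constraint. For polymatroids, we prove NP-hardness even with unit weights and unit processing times.

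*Keywords:* Scheduling, Linear programming, Matroids, Gantt charts

## 1. Introduction

Suppose that $n$ jobs, all available at time 0, compete for shared equipment. Job $j$ needs $p_j>0$ units of processing, and we wish to minimize the sum of the completion times $C_j$. If any $m$ jobs may run together, this is the problem $P||\sum C_j$, and the Shortest Processing Time (SPT) rule solves it [4]. Now let each job also need one particular tool, of which there is a single copy. Janssen et al. [11] met this problem in photolithography and named it $P|\mathit{partition}|\sum C_j$. They showed that the natural version of SPT is a $(2-1/m)$-approximation but is not optimal, and they left the complexity of the problem open.

We give a polynomial-time algorithm. It works whenever the sets of jobs that may run together are the independent sets of a matroid, given by an independence oracle. The algorithm solves one weighted matroid intersection problem and then applies list scheduling. Its schedule is nonpreemptive and is optimal even among preemptive schedules.

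The starting point is the *weight–processing time flip*. On one machine, exchanging $p_j$ with the weight $w_j$ and reversing the job order preserves $\sum w_jC_j$. Cho, Shmoys and Henderson [3] used this to turn $P||\sum C_j$ into a problem with equal processing times, which they solved by linear programming (LP). They flip each machine separately, so their argument does not cover constraints that link different machines. We prove that the flip still holds for optimal values whenever the feasible processing rates form a polymatroid. Among the down-closed rate polytopes of Im, Kulkarni and Munagala [9], only polymatroids have this property.

The closest earlier work is that of Jäger, Lindermayr and Zondervan [10]. For a class of polytopes that includes polymatroids, they associate dual prices with each completion order. They express the optimum as a minimum over these $n!$ price vectors and show that a greedy schedule attains it. Our Corollary 2.5 is a special case of their results. What we add is that, for polymatroids, the prices are themselves the completion times of a schedule for the flipped input. For matroids and unit weights, this lets us optimize over the prices in polynomial time.

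The flip also helps with general weights, where the problem is NP-hard already on identical machines. We obtain a $(4/3+\varepsilon)$-approximation for every matroid. The best earlier guarantees we know are $2+\varepsilon$ for preemptive scheduling in general polytopes [12] and $1.698$ for preemptive scheduling on unrelated machines [18], which covers transversal matroids.

Section 2 proves the flip for polymatroids, and Section 3 derives the exact algorithm. Section 4 treats general weights, proves the converse of the flip theorem, and shows that the exact algorithm does not extend to all polymatroids unless P = NP.

## 2. Two-dimensional Gantt charts without machines

Let $\mathcal N=\{1,\dots,n\}$ be the set of jobs, and write $v(S)=\sum_{j\in S}v_j$. A *rate polytope* is a polytope $\mathcal R\subseteq\mathbb R_+^n$ that contains a positive vector and is down-closed: $0\le x'\le x\in\mathcal R$ implies $x'\in\mathcal R$.

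A *schedule* for processing times $p>0$ is a right-continuous step function $x:[0,\infty)\to\mathcal R$, with finitely many steps, such that $\int_0^\infty x_j(t)\,dt=p_j$ for every $j$. The completion time $C_j$ is the first time by which job $j$ has received $p_j$ units. For weights $w>0$, the *cost* of the schedule is $w\cdot C$. We write $\mathrm{OPT}(p,w)$ for the infimum of this cost.

The polytope is a *polymatroid* if
$$\mathcal R=\{x\ge0: x(S)\le r(S)\text{ for all }S\subseteq\mathcal N\}$$
for a nondecreasing submodular function $r$ with $r(\emptyset)=0$. We assume this throughout the section. For $m$ identical machines, $r(S)=\min\{m,|S|\}$. For uniform machines, $r(S)$ is the sum of the $\min\{m,|S|\}$ largest speeds.

**Definition 2.1.** Fix a list of the jobs, and let $L_j$ be the set of jobs that precede $j$. When $U$ is the set of unfinished jobs, the *list schedule* processes each $j\in U$ at rate
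$$r\big((U\cap L_j)\cup\{j\}\big)-r(U\cap L_j).$$

These rates are those of Edmonds' greedy algorithm, so they form a point of $\mathcal R$ [6]. They change only at completions. The first unfinished job in the list always has a positive rate, so every job completes.

**Lemma 2.2.** *Let $C$ be the completion time vector of a schedule for processing times $p$. Then, for every $S\subseteq\mathcal N$,*
$$\int_0^\infty r(\{j\in S:C_j>t\})\,dt\ \ge\ p(S). \tag{1}$$
*Equality holds if the schedule is a list schedule and $S$ is a prefix of its list.*

**Proof.** At time $t$, only jobs with $C_j>t$ are processed. The total rate of $S$ is therefore at most the integrand, and this total rate integrates to $p(S)$. For a prefix of the list, the rates in Definition 2.1 telescope to exactly the integrand. □

In the two-dimensional Gantt chart of a single machine [5], the block of job $j$ has upper right corner $(C_j,y_j)$, where $y_j$ is the total weight of $j$ and all later jobs. The cost is the area of the union of the rectangles $[0,C_j)\times[0,y_j)$. We keep these rectangles, but count each point of the plane with the rank of the set of jobs that cover it:
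$$\Phi(C,y)=\int_0^\infty\!\!\int_0^\infty r(\{j: C_j>s,\ y_j>t\})\,ds\,dt .$$
The flip comes from evaluating this integral in both orders.

**Lemma 2.3.** *Let $p,w>0$, and let $C$ be the completion time vector of any schedule for processing times $p$. List the jobs in nonincreasing order of $C_j$, breaking ties arbitrarily. Let $y$ be the completion time vector of the list schedule for processing times $w$. Then $p\cdot y\le w\cdot C$.*

**Proof.** For each $s$, the set $\{j:C_j>s\}$ is a prefix of the list. Integrating over $t$ first and using the equality case of Lemma 2.2 for the list schedule, we get
$$\Phi(C,y)=\int_0^\infty w(\{j:C_j>s\})\,ds=w\cdot C.$$
Integrating over $s$ first and using (1) for the original schedule, we get
$$\Phi(C,y)\ge\int_0^\infty p(\{j:y_j>t\})\,dt=p\cdot y. \qquad\square$$

**Theorem 2.4.** *For every polymatroid and all $p,w>0$,*
$$\mathrm{OPT}(p,w)=\mathrm{OPT}(w,p).$$
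*Given an optimal schedule for either input, list scheduling in its reverse completion order is optimal for the other.*

**Proof.** In Lemma 2.3, $p\cdot y$ is the cost of a schedule for the flipped input. Hence $\mathrm{OPT}(w,p)\le\mathrm{OPT}(p,w)$, and the reverse inequality follows by symmetry. Lemma 2.3 then gives the second statement. □

Flipping twice returns us to the original input. In Section 4.1 it will matter that the second flip can be made with different processing times.

**Corollary 2.5** (cf. [10]). *Let $C$ and $y$ be as in Lemma 2.3, and list the jobs in nonincreasing order of $y_j$. For every $q>0$, the completion time vector $C(q)$ of the list schedule for processing times $q$ satisfies*
$$w\cdot C(q)\le q\cdot y. \tag{2}$$
*In particular, $w\cdot C(p)\le w\cdot C$, and some list schedule is optimal.*

**Proof.** Apply Lemma 2.3 to the schedule with completion times $y$, with $(w,q)$ in place of $(p,w)$. This gives (2). For $q=p$, we get $w\cdot C(p)\le p\cdot y\le w\cdot C$. There are only finitely many lists, so one of them is optimal. □

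By the greedy algorithm, $\int_0^\infty r(\{j\in S:y_j>t\})\,dt=\max_{x\in\mathcal R}\sum_{j\in S}y_jx_j$. The equalities in Lemma 2.2, applied to $y$, are therefore the equations that define the prices in [10].

## 3. Optimality under matroid constraints

Now let $r$ be the rank function of a matroid on $\mathcal N$ without loops. Then $\mathcal R$ is the convex hull of the incidence vectors of the independent sets [6]. A schedule is *nonpreemptive* if each job runs at rate 1 during a single interval. All algorithmic statements assume rational data and an independence oracle.

The flip of the unweighted problem has unit processing times and weights $p_j$. Its time-indexed linear program is
$$\begin{aligned}
\min\quad&\sum_{j\in\mathcal N}\sum_{k=1}^n k\,p_j\,z_{jk}\\
\text{s.t.}\quad&\sum_{k=1}^n z_{jk}=1&&\text{for all } j\in\mathcal N,\\
&\sum_{j\in S}z_{jk}\le r(S)&&\text{for all } S\subseteq\mathcal N,\ k=1,\dots,n,\\
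&z\ge0 .
\end{aligned}\tag{3}$$

The constraints come from two matroids on the pairs $(j,k)$. One allows at most one pair for each job, and the other is the direct sum of $n$ copies of the given matroid. By Edmonds' theorem, the intersection of two matroid polytopes is integral [6], and the feasible region of (3) is a face of this intersection. Weighted matroid intersection finds an optimal integral solution in strongly polynomial time [15, Chapter 41]. Such a solution gives each job a *level* $k(j)$ so that the jobs of each level are independent.

We next describe list schedules for matroids. A set $X$ *spans* $j$ if $r(X\cup\{j\})=r(X)$.

**Lemma 3.1.** *For a matroid, every list schedule is nonpreemptive. Its start times satisfy*
$$\sigma_j=\max_{X\subseteq L_j:\ X\text{ spans }j}\ \ \min_{i\in X}\ (\sigma_i+p_i), \tag{4}$$
*where an empty maximum is $0$. It is produced by the following rule: at time $0$ and at each completion time, scan the waiting jobs in list order, and start each one that leaves the running set independent.*

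**Proof.** An unfinished job $j$ has rate 0 if the unfinished jobs of $L_j$ span it, and rate 1 otherwise. That set only shrinks, so $j$ runs without interruption once it starts. It is still waiting at time $t$ exactly when some $X\subseteq L_j$ spans $j$ and has $C_i>t$ for all $i\in X$. This gives (4).

For the rule, we use induction over the decision times. Let $G$ be the set that the list schedule runs from such a time onward. It is independent and contains the jobs that are still running. Suppose the scan has agreed with $G$ before reaching a waiting job $j$. If $j\in G$, it is accepted, because the enlarged running set lies in $G$. Otherwise, $j$ is spanned by $G\cap L_j$, which is a basis of the unfinished jobs of $L_j$, and so $j$ is rejected. □

Every job starts at time 0 or at a completion time. Hence every completion time is a sum of processing times of distinct jobs, and list schedules can be computed in polynomial time.

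**Theorem 3.2.** *For every matroid, the minimum of $\sum C_j$, with or without preemption, equals the optimal value of (3). An optimal schedule is obtained in strongly polynomial time by finding an optimal integral solution of (3) and list scheduling in nonincreasing order of level.*

**Proof.** Let $Z$ be the optimal value of (3). Take any schedule, with completion time vector $C$, and apply Lemma 2.3 with $w=\mathbf 1$. We obtain a list schedule for unit processing times whose completion times $y$ satisfy $p\cdot y\le\sum_jC_j$. By Lemma 3.1, each $y_j$ lies in $\{1,\dots,n\}$. The jobs with $y_j=k$ run together during $[k-1,k)$, so they are independent. Thus $y$ defines a feasible solution of (3), and $Z\le\sum_jC_j$.

Conversely, take optimal levels $k(j)$. Running level $k$ during $[k-1,k)$ is a schedule for unit processing times. Apply Lemma 2.3 to it, with $(\mathbf 1,p)$ in place of $(p,w)$. The list schedule for processing times $p$, in nonincreasing order of level, has total completion time at most $\sum_jk(j)p_j=Z$. It is nonpreemptive by Lemma 3.1. □

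On identical machines, an optimal solution of (3) puts the $m$ longest jobs on level 1, the next $m$ on level 2, and so on. The SPT order is nonincreasing in level, so we recover SPT optimality.

**Corollary 3.3.** *The problem $P|\mathit{partition}|\sum C_j$ can be solved in $O(n^3\log n)$ time. The same holds if each job needs one unit of one specified resource and each resource $g$ has an arbitrary number $u_g\ge1$ of units.*

**Proof.** The sets with at most $m$ jobs in all, and at most $u_g$ jobs that need resource $g$, are the independent sets of a truncated partition matroid.

For this matroid, (3) is a minimum-cost flow problem. Each job $j$ supplies one unit. It may send this unit to a node $(g,k)$ at cost $kp_j$, where $g$ is its resource. Node $(g,k)$ has an arc of capacity $u_g$ to a node $k$, which has an arc of capacity $m$ to the sink. There are $O(n^2)$ arcs, so $n$ shortest path computations take $O(n^3\log n)$ time.

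At most $m$ jobs overlap in the resulting list schedule, so every job finds an idle machine when it starts. □

Janssen et al. [11] had already solved the weighted problem with unit processing times by such a flow. The flip shows that this case is equivalent to the one they left open.

As an example, take two machines and five jobs. Jobs $a,b$ have length 1 and private tools, while $c,d,e$ have length 2 and share a tool. SPT starts with $a$ and $b$ and has cost $1+1+3+5+7=17$. Placing $\{a,c\}$, $\{b,d\}$ and $\{e\}$ on levels 1, 2 and 3 gives the value 15. The list $e,d,b,c,a$ attains it, with completion times $2,4,1,6,2$.

Corollary 2.5 and Lemma 3.1 also show that preemption is redundant under a matroid constraint for arbitrary weights. McNaughton [14] proved this for identical machines. For unit weights, it was known for a single resource per job [11] and for eligibility constraints [2]. With eligibility constraints the matroid is transversal, and a nonpreemptive schedule in our sense may move a running job to another machine.

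## 4. Extensions

We first allow general weights. We then determine how far the flip and the exact algorithm reach beyond matroids.

### 4.1. General weights

We continue to assume that $r$ is a matroid rank function. Call $\sum_jw_j(C_j-p_j)$ the *delay* of a schedule. Two jobs are *parallel* if together they have rank 1.

Our plan is to treat the pieces of a preemptive schedule as separate parallel jobs and then merge them. The next lemma takes the place of the random assignment of jobs to machines used by Schulz and Skutella [17].

**Lemma 4.1.** *Let $A$ be a set of pairwise parallel jobs with a common ratio $w_a/p_a$. Form a merged input by keeping one job of $A$ and giving it processing time $p(A)$ and weight $w(A)$. From any schedule for the original input, one can compute in polynomial time a list schedule for the merged input with no larger delay.*

**Proof.** Let $C$ be the given completion time vector, and take $y$ and the list from Corollary 2.5. For $q\ge0$, define $\sigma(q)$ by the recursion (4) with $q$ in place of $p$. By induction along the list, $\sigma_j(q)$ is continuous and nondecreasing in $q$, and it does not depend on $q_j$. Inequality (2) gives
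$$w\cdot\sigma(q)\le(y-w)\cdot q \tag{5}$$
for $q>0$, and hence for all $q\ge0$ by continuity.

For $a\in A$, put $\lambda_a=p_a/p(A)=w_a/w(A)$. Obtain $p^a$ from $p$ by giving $a$ the value $p(A)$ and the other jobs of $A$ the value 0. Define $w^a$ in the same way. Then $\sum_a\lambda_a=1$ and $\sum_a\lambda_ap^a=p$.

For $a,b\in A$, we have $p^a\le p^b$ in every coordinate other than $a$. It follows that $\sigma_a(p^a)\le\sigma_a(p^b)$. Therefore
$$\begin{aligned}
\sum_{a\in A}\lambda_a\,w^a\cdot\sigma(p^a)
&=\sum_{b\in A}\lambda_b\sum_{i\notin A}w_i\sigma_i(p^b)+\sum_{a\in A}w_a\sigma_a(p^a)\\
&\le\sum_{b\in A}\lambda_b\,w\cdot\sigma(p^b)\\
&\le(y-w)\cdot p\\
&\le w\cdot C-w\cdot p .
\end{aligned}$$
The last two steps use (5) and Lemma 2.3. So for some $a\in A$, the value $w^a\cdot\sigma(p^a)$ is at most the original delay.

Delete $A\setminus\{a\}$ from the list. Since the jobs of $A$ are parallel, what remains is the merged input, whichever $a$ was chosen. The deletion only removes sets $X$ from the maxima in (4), so no start time increases. The algorithm tries each $a\in A$ and keeps the best of the resulting list schedules. □

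**Theorem 4.2.** *For every matroid and every $\varepsilon\in(0,1]$, a nonpreemptive schedule of cost at most $\frac43(1+\varepsilon)\,\mathrm{OPT}(p,w)$ can be computed deterministically in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Let $D=w\cdot p$. The *mean busy time* of job $j$ in a schedule is
$$M_j=\frac1{p_j}\int_0^\infty t\,x_j(t)\,dt.$$
Since rates are at most 1, we have $C_j\ge M_j+p_j/2$.

*The relaxation.* Put $t_0=0$, $t_1=\frac\varepsilon2\min_jp_j$, and $t_{k+1}=(1+\varepsilon)t_k$ for $k\ge1$, stopping once $t_k\ge p(\mathcal N)$. Let $z_{jk}\ge0$ be the amount of job $j$ processed in $[t_{k-1},t_k)$. Let $F$ be the minimum of $\sum_{j,k}(w_j/p_j)\,t_kz_{jk}$ subject to
$$\sum_kz_{jk}=p_j\ \text{ for all } j,\qquad \sum_{j\in S}z_{jk}\le(t_k-t_{k-1})\,r(S)\ \text{ for all } S,k.$$

An optimal list schedule ends by time $p(\mathcal N)$, so it gives a feasible solution. For $t\in[t_{k-1},t_k)$ we have $t_k\le(1+\varepsilon)t+t_1$. The value of this solution is therefore at most $\sum_jw_j\big((1+\varepsilon)M_j+\varepsilon p_j/2\big)$, and so
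$$F+D/2\le(1+\varepsilon)\,\mathrm{OPT}(p,w). \tag{6}$$

Separation over a matroid polytope takes polynomial time, and so does writing one of its points as a convex combination of vertices [8]. We can thus solve the LP and write each vector $z_{\cdot k}/(t_k-t_{k-1})$ as a convex combination of independent sets. Run these sets one after another within $[t_{k-1},t_k)$, for the corresponding fractions of the interval. The result is a schedule $x$ with rates 0 and 1, polynomially many steps, and $\sum_jw_jM_j\le F$. We round it in two ways.

*First schedule.* Replace each job $j$ by parallel copies, one for each maximal interval in which $x$ runs it. The copy for an interval of length $\ell$ has processing time $\ell$ and weight $w_j\ell/p_j$. A set of copies is independent if they belong to distinct jobs and these jobs are independent. This defines a matroid, for which $x$ is a nonpreemptive schedule.

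Each copy starts before the midpoint of its interval, so the delay of this schedule is at most $\sum_jw_jM_j\le F$. Apply Lemma 4.1 to the copies of each job in turn. We obtain a list schedule for the original input with delay at most $F$, and hence with cost at most $F+D$.

*Second schedule.* We use the slow-motion technique of Schulz and Skutella [16]. For $\alpha\in(0,1]$, let $C_j^\alpha$ be the first time by which $x$ has given $\alpha p_j$ units to job $j$. Use the rates $x(\alpha t)$ at time $t$, switching off jobs as they finish. Job $j$ then completes at time $C_j^\alpha/\alpha$. If $\alpha$ has density $2\alpha$, the expected cost is
$$2\sum_jw_j\int_0^1C_j^\alpha\,d\alpha=2\sum_jw_jM_j\le2F.$$

To find the best $\alpha$, consider the polynomially many values at which some $C_j^\alpha$ reaches the end of a processing interval. They divide $(0,1]$ into intervals closed on the right. On each interval, $C_j^\alpha=b_j+\alpha p_j$ with constants $b_j\ge0$, so the cost is nonincreasing in $\alpha$. It suffices to try the right endpoints. Corollary 2.5 then gives a list schedule of cost at most $2F$.

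Both schedules are nonpreemptive by Lemma 3.1. The cheaper one costs at most
$$\tfrac23(F+D)+\tfrac13(2F)=\tfrac43\,(F+D/2),$$
and (6) completes the proof. □

In particular, this guarantee holds for $P|\mathit{partition}|\sum w_jC_j$ and for $P|\mathcal M_j,\mathit{pmtn}|\sum w_jC_j$.

### 4.2. General rate polytopes

The flip can fail for very simple polytopes. If $\mathcal R=\{x\ge0:x_1/2+x_2\le1\}$, $p=(2,1)$ and $w=(1,1)$, then $\mathrm{OPT}(p,w)=3$ and $\mathrm{OPT}(w,p)=5/2$. In fact, it fails for every rate polytope that Theorem 2.4 does not cover.

**Theorem 4.3.** *If a rate polytope $\mathcal R$ satisfies $\mathrm{OPT}(p,w)=\mathrm{OPT}(w,p)$ for all $p,w>0$, then $\mathcal R$ is a polymatroid.*

**Proof.** For $y\ge0$, let $H(y)=\max\{y\cdot x:x\in\mathcal R\}$. We show that $H$ is linear on each cone in which the order of the coordinates is fixed.

*Step 1. If $C$ is the lexicographically smallest completion time vector for processing times $p$, then $H(C)=p(\mathcal N)$.*

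Deadlines $0=d_0\le d_1\le\dots\le d_n$ can be met exactly when there are vectors $z^k\in(d_k-d_{k-1})\mathcal R$ with $\sum_{k\le j}z^k_j\ge p_j$ for all $j$. These deadline vectors form a polyhedron in $\mathbb R^n_+$, and the same holds for every other order of the deadlines. Choosing a schedule for each vertex of these polyhedra gives a finite set $\mathcal V$ of completion time vectors that contains an optimum for every $w>0$.

Take $w=(\eta,\eta^2,\dots,\eta^n)$ with $\eta>0$ small. Then $w\cdot C<w\cdot C'$ for all $C'\in\mathcal V\setminus\{C\}$. Hence, for all $w'$ near $w$,
$$\mathrm{OPT}(w',p)=\mathrm{OPT}(p,w')=w'\cdot C.$$
For small $\delta>0$, no job of the flipped input can finish by time $\delta$. The possible vectors of work done by then are $\delta x$ with $x\in\mathcal R$. Thus
$$w\cdot C=\mathrm{OPT}(w,p)=\delta\,p(\mathcal N)+\min_{x\in\mathcal R}\mathrm{OPT}(w-\delta x,p)=\delta\,p(\mathcal N)+w\cdot C-\delta H(C),$$
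which proves the claim.

The hypothesis of the theorem survives the deletion of a job. To see this, let the weight and processing time of that job tend to 0. The extra cost of processing it last then tends to 0. So the claim also holds after a job is deleted.

*Step 2. Let $0=c_0<c_1<\dots<c_{n-1}$ and $c=(c_1,\dots,c_{n-1})$. Then $t\mapsto H(c,t)$ is affine on each $[c_{i-1},c_i]$ and on $[c_{n-1},\infty)$.*

Let $x(t)$ be the lexicographically largest point of $\mathcal R$ subject to $x_i=0$ for all $i<n$ with $c_i\le t$. It is constant on each $[c_{i-1},c_i)$ and on $[c_{n-1},\infty)$. Put
$$p_i=\int_0^{c_i}x_i(t)\,dt\quad(i<n),\qquad P=\sum_{i<n}p_i,\qquad \Psi(t)=\int_0^tx_n(s)\,ds .$$
Note that $x_i>0$ on $[c_{i-1},c_i)$ and $x_n>0$ on $[c_{n-1},\infty)$. For $u\ge0$, let $\tau(u)$ be the least $t$ with $\Psi(t)=u$. Give job $n$ processing time $u>0$. Following $x$, and switching off job $n$ when it finishes, yields the completion time vector $(c,\tau(u))$.

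We check that this vector is lexicographically smallest. Let $x'$ be a schedule whose completion time vector $C'$ is lexicographically no larger. Suppose that $i<n$ and that $x'_h=x_h$ for all $h<i$. Then $C'_h=c_h$ for these $h$, so $C'_i\le c_i$. The choice of $x(t)$ gives $x'_i(t)\le x_i(t)$ for $t<c_i$. Both functions integrate to $p_i$ on $[0,c_i)$ and vanish afterwards, so $x'_i=x_i$. By induction, this holds for all $i<n$. Then $x'_n\le x_n$, and so $C'_n\ge\tau(u)$. The same induction shows that $c$ is lexicographically smallest when job $n$ is deleted.

Step 1 now gives $H(c,\tau(u))=P+u$ for all $u\ge0$. For any $t\ge0$, put $u=\Psi(t)$. Then $\tau(u)\le t<\tau(u')$ for every $u'>u$. Since $H$ is nondecreasing, $P+u\le H(c,t)\le P+u'$. Therefore $H(c,t)=P+\Psi(t)$, which proves the claim.

*Step 3. $\mathcal R$ is a polymatroid.*

The numbering of the jobs was arbitrary. So on each open cone $y_{\pi(1)}>\dots>y_{\pi(n)}>0$, the function $H$ is affine in each coordinate separately. It is therefore a polynomial on every box inside the cone. As a maximum of finitely many linear functions, it must be linear on every such box, and hence on the cone and its closure.

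Let $\mathbf 1_S$ be the incidence vector of $S$, and put $r(S)=H(\mathbf 1_S)$. Linearity on the closed cones gives
$$H(y)=\int_0^\infty r(\{j:y_j>t\})\,dt\qquad\text{for all }y\ge0. \tag{7}$$
The function $r$ is nondecreasing and $r(\emptyset)=0$. It is submodular because
$$r(A)+r(B)\ge H(\mathbf 1_A+\mathbf 1_B)=r(A\cup B)+r(A\cap B).$$
By the greedy algorithm [6], the right side of (7) is the maximum of $y\cdot x$ over the polymatroid of $r$. Two down-closed polytopes with equal maxima for all $y\ge0$ coincide. □

### 4.3. Rate caps

The proof of Theorem 3.2 uses the fact that unit jobs complete at integer times in a list schedule. This fails for polymatroids. Consider a total rate $m$ and a cap $\delta_j$ on the rate of each job, so that
$$r(S)=\min\{m,\delta(S)\}. \tag{8}$$
This is the model of work-preserving malleable jobs studied by Beaumont et al. [1].

**Theorem 4.4.** *Minimizing $\sum C_j$ for polymatroids of the form (8), with $m$ and the rational caps part of the input, is NP-hard even if $p_j=1$ for all $j$.*

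**Proof.** Let $a_1,\dots,a_h$ be positive integers, given in unary, with sum $mB$. It is NP-hard to decide whether they can be split into $m$ sets of sum $B$, since this question contains 3-Partition [7].

Choose a prime $Q$ with $mB<Q\le2mB$. For each $i$, let $k_i$ be the least prime with
$$k_i\equiv a_i+iQ\pmod{Q^2}.$$
These residues are distinct and coprime to $Q$. By Linnik's theorem [13], every residue class coprime to its modulus contains a prime bounded by a fixed polynomial in the modulus. So $Q,k_1,\dots,k_h$ are distinct primes of polynomial magnitude, and they can be found by direct search.

Let $K=\sum_ik_i$, and let $T$ be the least integer with $T\ge K$ and $T\equiv B\pmod Q$. For each $i$, create a *group* of $k_i$ jobs with cap $1/k_i$. Add $mT-K$ *fillers* with cap $1/Q$. There are $mT$ jobs, all with unit processing time.

In any schedule, the total rate is at most $m$, so the mean busy times satisfy $\sum_jM_j\ge mT^2/2$. The caps give $C_j\ge M_j+1/(2\delta_j)$. Hence
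$$\sum_jC_j\ \ge\ \frac{mT^2}{2}+\sum_j\frac1{2\delta_j}. \tag{9}$$
Equality holds exactly when the total rate is $m$ throughout $[0,T)$ and each job runs at its cap during a single interval. We show that equality is attainable if and only if the split exists.

Suppose the split exists. Give each of its $m$ sets a lane of rate 1. In each lane, run the corresponding groups one after another, with all jobs of group $i$ running together for $k_i$ time units. The time left before $T$ is a nonnegative multiple of $Q$. Fill it with batches of $Q$ fillers, each of which takes $Q$ time units. This uses exactly $mT-K$ fillers and attains (9).

Conversely, suppose that (9) holds with equality. Let $n_i(t)$ and $n_0(t)$ count the running jobs of group $i$ and the running fillers. For $0\le t<T$,
$$\frac{n_0(t)}Q+\sum_{i=1}^h\frac{n_i(t)}{k_i}=m .$$
The denominators are distinct primes, so each term is an integer. All jobs of group $i$ therefore share one interval of length $k_i$. The number of fillers started by time $t$ is $n_0(t)+n_0(t-Q)+n_0(t-2Q)+\cdots$, where $n_0$ is zero outside $[0,T)$. This number is divisible by $Q$, so the fillers start in batches of $Q$.

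The groups and batches are now intervals that cover each point of $[0,T)$ exactly $m$ times. Assigning them in order of start time divides them into $m$ lanes, each of which tiles $[0,T)$. In every lane, the numbers $a_i$ of its groups sum to $B$ modulo $Q$. That sum is at most $mB<Q$, so it equals $B$. □
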